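# Online Allocation of Periodic Virtual Machine Reservations in a Distributed Cloud

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud user may need a virtual machine (VM) on a recurring schedule. Online allocation has logarithmic guarantees when each request occupies one time interval, but for recurring requests these guarantees become linear in the largest period $Q$. We study open-ended requests, each for one VM during one fixed window of every period, with arbitrary location restrictions and revenue proportional to usage. An accepted VM stays on one host, and a host runs at most $B$ VMs at a time. For constant $B$ and any number of hosts, we show that the optimal randomized competitive ratio is $Q^{\Theta(\ln\ln\ln Q/\ln\ln Q)}$, where the constant in the exponent is asymptotically between 1 and 3. The algorithm never exceeds a capacity and does not enumerate the hyperperiod. For arbitrary $B$ we prove a lower bound: the factor lost in revenue, times the factor by which capacity is exceeded, is $2^{\Omega(\sqrt{\ln Q})}$. A polylogarithmic guarantee is therefore impossible however small the requests are. For constant $B$, such a guarantee does hold when every period has a bounded number of prime factors.**

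## I. Introduction

A cloud service provider must accept or reject each VM request, and place it if accepted, before seeing later requests. Hao, Kodialam, Lakshman and Mukherjee [13] gave a general primal-dual method for doing this in a distributed cloud. Their model lets a user restrict where a VM runs and ask for time slots that are continuous, discontinuous or periodic. For small requests, their allocator earns a constant fraction of the optimal revenue. It exceeds capacities by a factor that is logarithmic in the number of slots of the longest request.

This is a good guarantee for a job that runs once, but it says little about a standing periodic reservation. Requests with periods up to $Q$ may repeat jointly only after $\operatorname{lcm}(1,\dots,Q)=e^{(1+o(1))Q}$ slots. The logarithm of this hyperperiod is about $Q$. Periodic requests also conflict in ways that intervals do not:

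- Requests with coprime periods always collide. A job that runs every 24 hours eventually meets one that runs every 25 hours.
- Two single-slot requests avoid each other exactly when their offsets differ modulo the greatest common divisor of their periods.
- An allocator that fills a host is therefore betting on which divisors future periods will have. It faces a new bet inside each residue class of the divisor it chose.

In this paper we find the cost of these bets. Each request is for one VM and one window per period, revenue is proportional to usage, and an accepted VM stays on a host that runs at most $B$ VMs at a time. The hosts in the case study of [13] hold four VMs each. The answer is expressed through the function

$$\Lambda(Q)=Q^{\ln\ln\ln Q/\ln\ln Q}.$$

The main features of the results are the following.

**A subpolynomial ratio with hard capacities:** For constant $B$, we give a randomized algorithm with competitive ratio $\Lambda(Q)^{3+o(1)}=Q^{o(1)}$. It handles any number of hosts and arbitrary location restrictions. Its work per request and host is polynomial in $Q$.

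**A lower bound of the same form:** For constant $B$, no randomized algorithm has a ratio better than $\Lambda(Q)^{1-o(1)}$. The optimal ratio is $\Lambda(Q)^{\Theta(1)}$ for all $B\le(\ln\ln Q)^{O(1)}$.

**Small requests do not restore a logarithmic guarantee:** For every $B$, the revenue loss times the capacity violation is $2^{\Omega(\sqrt{\ln Q})}$. This covers a data center treated as one large pool, as in the analysis of [13]. We do not have a matching upper bound for large $B$.

**Few prime factors suffice:** For constant $B$ and $h$, if every period has at most $h$ prime factors, then the optimal ratio lies between $\Omega(\ln^hQ)$ and $O(\ln^{2h+3}Q)$.

We define the problem in Section II and describe the algorithm in Section III. Section IV proves its guarantee, and Section V proves the lower bounds. Section VI discusses earlier work and the ideas we borrow from it.

## II. Problem Definition

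Time is slotted. There are $n$ hosts, and each can run $B\ge1$ VMs in any slot. A finite sequence of requests arrives online. Request $\ell$ specifies a set $S(\ell)$ of eligible hosts, such as those within a delay bound of the user. It also specifies an integer period $q_\ell\le Q$, an offset $a_\ell$ and a window length $1\le w_\ell\le q_\ell$. It needs one VM in the slots

$$T(\ell)=\{t:(t-a_\ell)\bmod q_\ell<w_\ell\}.$$

Reservations are open-ended, so every collision recurs forever. We may therefore ignore start dates and regard $T(\ell)$ as a subset of $\mathbb Z$. A VM earns one unit per active slot, so request $\ell$ has long-run revenue $w_\ell/q_\ell$.

On arrival, each request is either rejected or irrevocably assigned to a host in $S(\ell)$. This is the model of [13] with one resource, one VM class, one VM per request and locations of capacity $B$.

### A. Offline Allocator

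A collection of requests is *$B$-feasible* if no slot is needed by more than $B$ of them. Collections may contain identical requests. The offline allocator knows the whole sequence and gives each host a $B$-feasible collection of eligible requests, using each request at most once. Let $Z^*$ be its maximum revenue.

### B. Performance Guarantee

Let $Z_{ON}$ be the revenue of a randomized online algorithm that knows $Q$. The input does not depend on the algorithm's coins.

*Definition 2.1:* An algorithm is $[c_1,c_2]$-competitive if, on every input, $\mathbb E[Z_{ON}]\ge c_1Z^*$ and no host ever runs more than $c_2B$ VMs. Here $0<c_1\le1\le c_2$. When $c_2=1$, its competitive ratio is $1/c_1$.

We write $\log$ for the base-2 logarithm, $[m]$ for $\{1,\dots,m\}$, and $\omega^*(m)$ for the number of prime factors of $m$ counted with multiplicity. We assume that $Q$ exceeds a suitable absolute constant.

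### C. Common Cores

Both bounds use the following theorem of Park and Pham [16].

*Theorem 2.2 ([16]):* There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal S$ be a nonempty family of nonempty subsets of a finite set, each of size at most $h$. Suppose that a random subset, containing each element independently with probability $p$, includes a member of $\mathcal S$ with probability at most $1/2$. Then there is a family $\mathcal U$ such that every member of $\mathcal S$ contains a member of $\mathcal U$ and

$$\sum_{U\in\mathcal U}\left(\frac{p}{C_0\log 2h}\right)^{|U|}\le\frac12 .$$

Put $\kappa(B,h)=4C_0B\log 2h$. The next lemma is a standard consequence, obtained by the coloring argument of [5].

*Lemma 2.3:* Consider a nonempty finite list of nonempty sets of size at most $h$, with positive weights. Suppose that no $B+1$ of them are pairwise disjoint. Then, for some nonempty $U$, the sets containing $U$ carry at least a $\kappa(B,h)^{-|U|}$ fraction of the weight.

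*Proof:* Color the elements independently and uniformly with $2B+2$ colors. At most $B$ color classes can include a listed set, so a given class does so with probability at most $1/2$. Theorem 2.2 with $p=1/(2B+2)$ gives a family $\mathcal U$ with $\sum_U\kappa(B,h)^{-|U|}\le1/2$. In particular $\emptyset\notin\mathcal U$. Every listed set contains some $U\in\mathcal U$, so one of these has the stated weight. ∎

## III. Online Periodic VM Allocation Algorithm

Each host organizes its bets in a tree. A node represents a range of offsets modulo a common divisor $g$ of some periods. At a node, the host either accepts a single request or chooses a larger divisor $gd$. In the second case the requests split into groups that cannot collide, and the host continues in every group.

The *type* of request $\ell$ is the pair $(\lfloor\log w_\ell\rfloor,\lfloor\log q_\ell\rfloor)$. There are $O(\log^2Q)$ types, and revenues within a type differ by a factor of at most 4. Each host serves one type. Fix that type, and let $\lambda$ be the power of two with $\lambda\le w_\ell<2\lambda$.

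**Arcs.** For each modulus $g$, cut $\{0,\dots,g-1\}$ into the arcs $[i\lambda,(i+1)\lambda)\cap[0,g)$ for $0\le i<\lceil g/\lambda\rceil$. The last three arcs, or all arcs if there are fewer, each get a color of their own. Every other arc gets the color $i\bmod3$. This uses at most six colors.

**The tree.** A node $v$ has a modulus $g_v\le Q$ and an arc $J_v$ of that modulus. The root has modulus 1, and every request of the type *belongs* to it. The *options* at $v$ are the following.

- The option *stop* has no children.
- For each integer $2\le d\le Q/g_v$ and each color $\nu$, there is an option $(d,\nu)$. It has one child for each arc of modulus $g_vd$ and color $\nu$ that contains a point congruent modulo $g_v$ to a point of $J_v$.

Request $\ell$ belongs to a child $v'$ of $v$ if it belongs to $v$, $g_{v'}$ divides $q_\ell$, and $a_\ell\bmod g_{v'}\in J_{v'}$.

Option $(d,\nu)$ has at most $2d$ children, because $J_v$ lifts to $d$ intervals and each of them meets at most two arcs. A request of $v$ whose period is divisible by $g_vd$ belongs to exactly one child among the six options with multiplier $d$.

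**Parameters.** Set

$$\pi_{\rm stop}=\frac14,\qquad \pi_{(d,\nu)}=\frac1{24d^2},\qquad \theta_o=\ln\frac1{\pi_o},\qquad s(d)=\lceil\log d\rceil+3 .$$

At every node, the sum $\Pi=\sum_o\pi_o$ is less than $1/2$.

Figure 1 gives the algorithm. Each procedure has a real *target* $K>0$ and a *credit*, initially 0, that measures its progress toward the target. All subprocedures are simulated from the first request onward with independent coins. An acceptance by a subprocedure is only a recommendation to its caller, and the subprocedure is never told whether it was followed.

---

**Periodic VM Allocator**

- Each host independently chooses a uniform type and a uniform power of two $K\in[1/4,Q]$. It runs Node(root, $K$) for that type.
- Each request is offered to its eligible hosts in order of index until one accepts it.

**Node($v,K$)**

- Draw $\xi$ uniformly from $[0,1)$ and set $y_o\leftarrow\pi_o$ for every option $o$. Whenever $y_o$ is initialized or raised, give $o$ the next unused piece of $[0,1)$, so that $o$ owns total length $y_o$.
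- For each request:
  1. Pass it to Option($o,2\theta_oK$) for every $o$. Let $\chi_o$ be the resulting credit of that procedure.
  2. In a fixed order, raise each $y_o$ continuously to $\pi_oe^{\theta_o\chi_o}$. Stop all raising permanently when $\sum_oy_o$ reaches 1.
  3. Accept if some option owns $\xi$ and its procedure accepted this request.
  4. Set the credit to $(\sum_oy_o-\Pi)/(1-\Pi)$.

**Option(stop, $K$) at $v$**

- If $K\le1$, accept the first request that belongs to $v$ and set the credit to 1 at that time. Accept nothing else.

**Option($(d,\nu),K$) at $v$**

- Let $s=s(d)$ and $K_i=4sK\,2^{-i}$ for $0\le i<s$. Draw $i^*$ uniformly from this range.
- For each request:
  1. Pass it to Node($v',K_i$) for every child $v'$ and every $i$. Let $\chi(v',i)$ be the resulting credit.
  2. Accept if Node($v',K_{i^*}$) accepted it for some $v'$.
  3. Set the credit to $\min\{1,\frac4{K_0}\sum_{v',i}K_i\,\chi(v',i)\}$.

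Fig. 1. Description of the Periodic VM Allocator

---

Let $R(x)$ bound the number of procedures below a node with $Q/g_v\le x$. Then

$$R(x)\le O(x)+\sum_{2\le d\le x}12\,d\,s(d)\,R(x/d).$$

By induction, $R(x)=O(x^C)$ for any constant $C$ with $\sum_{d\ge2}12\,s(d)\,d^{1-C}\le1/2$. Each host therefore uses $Q^{O(1)}$ real arithmetic operations per request.

## IV. Approximation Guarantee

We first show that the allocation is feasible. We then define a value for each node and show that the algorithm collects the value of the root online. Finally, we compare this value with the offline optimum.

### A. Feasibility

*Lemma 4.1:* Every procedure at $v$ accepts only requests that belong to $v$, and their time sets are pairwise disjoint.

*Proof:* We use induction from the leaves. The claim is clear for stop. Node($v,K$) follows at most one option during the entire input, so it inherits the claim from that option.

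For option $(d,\nu)$, it suffices to show that requests of different children are disjoint. Let $g=g_vd$, and let the two arcs have indices $i<i'$. They have the same color, so $i'\ge i+3$ and neither is among the last three. Hence $[i\lambda,(i+3)\lambda)$ and $[i'\lambda,(i'+3)\lambda)$ are disjoint subsets of $[0,g)$. Windows are shorter than $2\lambda$, so these two intervals contain the respective time sets modulo $g$. ∎

Thus no host ever runs more than one VM at a time.

### B. From Credit to Acceptances

For a fixed input, define values recursively. At node $v$, let $\operatorname{val}(\text{stop})$ be 1 if some request belongs to $v$, and 0 otherwise. Let

$$\operatorname{val}(d,\nu)=\frac1{4s(d)}\sum_{v'}\operatorname{val}(v'),\qquad \operatorname{val}(v)=\max_o\frac{\operatorname{val}(o)}{2\theta_o},$$

where the sum is over the children of the option. Since $2\ln4<3$ and $8s(d)\ln(24d^2)\le200\log^2d$, we have

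$$\operatorname{val}(v)\ge\tfrac13\quad\text{if some request belongs to }v,\tag{1}$$

$$\operatorname{val}(v)\ge\frac1{200\log^2d}\sum_{v'}\operatorname{val}(v')\quad\text{for every option }(d,\nu).\tag{2}$$

Credits lie in $[0,1]$ and never decrease. They depend only on the requests seen so far and not on any coins. We write $\Delta$ for the change caused by the current request.

*Lemma 4.2:* A procedure with target $K$ and credit $\chi$ has two properties.

(i) It accepts each request with probability at least $K\Delta\chi$.

(ii) If the value of its node or option is at least $K$, then its final credit is 1.

*Proof:* We use induction from the leaves. Both statements are immediate for stop.

Consider option $(d,\nu)$. A request belongs to at most one child. By Lemma 4.1 and (i), it does not change the credits of the other children. Its acceptance probability is therefore at least

$$\frac1s\sum_{v',i}K_i\,\Delta\chi(v',i)\ \ge\ \frac{K_0}{4s}\Delta\chi\ =\ K\Delta\chi .$$

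For (ii), the hypothesis says that $\sum_{v'}\operatorname{val}(v')\ge K_0$. If some child has value at least $K_0$, then $\chi(v',0)$ reaches 1 and we are done. Otherwise, note that $K_{s-1}\le K_0/(4d)$, so the children of value below $K_{s-1}$ contribute at most $K_0/2$ in total. Each remaining child has an index $i$ with $\operatorname{val}(v')/2<K_i\le\operatorname{val}(v')$, and $\chi(v',i)$ reaches 1. Hence $\sum_{v',i} K_i\chi(v',i)$ reaches $K_0/4$.

Now consider Node($v,K$). If $\sum_oy_o=1$ before the request, then $\Delta\chi=0$. Otherwise $y_o=\pi_oe^{\theta_o\chi_o}$ holds for every $o$ before the request. The new value $y_o'$ then satisfies

$$y_o'-y_o\le y_o'\ln(y_o'/y_o)\le y_o'\,\theta_o\,\Delta\chi_o .$$

Option $o$ owns $\xi$ with probability $y_o'$, independently of its own coins. The acceptance probability is thus at least

$$\sum_oy_o'\cdot2\theta_oK\,\Delta\chi_o\ \ge\ 2K\sum_o(y_o'-y_o)\ \ge\ K\Delta\chi,$$

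where the last step uses $\Pi<1/2$.

If $\operatorname{val}(v)\ge K$, then some option has value at least its target $2\theta_oK$. Its credit reaches 1, so $\pi_oe^{\theta_o\chi_o}$ reaches 1. This forces $\sum_oy_o=1$. ∎

Summing (i) over the input shows that Node($v,K$) accepts at least $K$ requests in expectation whenever $K\le\operatorname{val}(v)$.

### C. Value of a Feasible Collection

An offline solution need not follow any tree. We show that it still forces a large value.

*Lemma 4.3:* If some requests belong to $v$ and their quotients $q_\ell/g_v$ are pairwise coprime, then they share a slot.

*Proof:* Let $t_0$ be the last point of $J_v$. Each request has $a_\ell\bmod g_v\in J_v$ and $w_\ell\ge\lambda$, so it has a slot $t_\ell\equiv t_0\pmod{g_v}$. Any two of the periods have greatest common divisor $g_v$. The congruences $t\equiv t_\ell\pmod{q_\ell}$ are therefore pairwise compatible, and the Chinese remainder theorem gives a common solution. ∎

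Fix $h\ge1$ and put $\kappa=\kappa(B,h)$. Let $\psi$ be the completely multiplicative function with $\psi(p)=9600\,\kappa\log^2p$ on primes. If $d=p_1\cdots p_j\ge2$, then $\log d\le\prod_i(2\log p_i)$, and so

$$\psi(d)\ge12\cdot200\log^2d\cdot\kappa^{\omega^*(d)}.\tag{3}$$

*Lemma 4.4:* Let $\mathcal F$ be a $B$-feasible collection of input requests that belong to $v$ and satisfy $\omega^*(q_\ell/g_v)\le h$. Then

$$\operatorname{val}(v)\ge\frac{\mu}{6B},\qquad\text{where }\ \mu=\sum_{\ell\in\mathcal F}\frac1{\psi(q_\ell/g_v)} .$$

*Proof:* We use induction from the leaves and may assume that $\mathcal F$ is nonempty. Call $1/\psi(q_\ell/g_v)$ the weight of $\ell$.

By Lemma 4.3, at most $B$ requests of $\mathcal F$ have $q_\ell=g_v$. Each has weight 1. If they carry at least half the weight, then $\mu\le2B$ and (1) finishes the proof.

Otherwise, associate with each remaining request the set of prime powers greater than 1 that divide $q_\ell/g_v$. These sets are nonempty and have size at most $h$. Disjoint sets correspond to coprime quotients, so by Lemma 4.3 no $B+1$ of them are pairwise disjoint.

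Take $U$ from Lemma 2.3 and let $d=\operatorname{lcm}(U)$. Then $d\ge2$ and $\omega^*(d)\ge|U|$. The requests whose periods are divisible by $g_vd$ have weight at least $\kappa^{-\omega^*(d)}\mu/2$. In particular, $g_vd\le Q$.

For some color $\nu$, at least a sixth of this weight belongs to the children of $(d,\nu)$. Passing to a child multiplies each weight by $\psi(d)$. The induction hypothesis, (2) and (3) give

$$\operatorname{val}(v)\ge\frac1{200\log^2d}\cdot\frac{\psi(d)}{12\,\kappa^{\omega^*(d)}}\cdot\frac{\mu}{6B}\ge\frac{\mu}{6B}.\qquad∎$$

We now find $\Gamma$ such that $\operatorname{val}(\text{root})\ge|\mathcal F|/\Gamma$ for every $B$-feasible collection $\mathcal F$ of input requests of the chosen type.

If every period has at most $h$ prime factors, Lemma 4.4 at the root gives

$$\Gamma=6B\left(9600\,\kappa(B,h)\log^2Q\right)^h.\tag{4}$$

For general periods we first remove the small primes. Let $z=\ln Q$ and $u=\ln Q/\ln\ln Q$, so that $\Lambda(Q)=(\ln\ln Q)^u$. Write $q_\ell=m_\ell q'_\ell$, where $m_\ell$ collects all prime factors that are at most $z$.

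With $\sigma=1/\ln z$, Rankin's method bounds the number of possible values of $m_\ell$ by

$$Q^\sigma\prod_{p\le z}(1-p^{-\sigma})^{-1}=e^{O(u)}.$$

Indeed, $Q^\sigma=e^u$. Each of the $O(u)$ primes in $(\sqrt z,z]$ contributes a factor below 3, and each of the at most $\sqrt z$ smaller primes contributes $O(\ln z)$. Hence an $e^{-O(u)}$ fraction of $\mathcal F$ shares one value $m$.

Each $q'_\ell$ has at most $u$ prime factors, so we take $h=\lfloor u\rfloor$ and get $\kappa=O(B\ln\ln Q)$. The function $\ln(9600\kappa\log^2x)/\ln x$ decreases for $x\ge z$. Summing over the prime factors of $q'_\ell$ gives

$$\psi(q'_\ell)\le(9600\,\kappa\log^2z)^{u}\le\big(O(B)\big)^u\Lambda(Q)^3 .$$

If $m=1$, apply Lemma 4.4 to these requests at the root. If $m>1$, choose a color $\nu$ such that at least a sixth of them belong to children of the root option $(m,\nu)$. Apply the lemma at those children and then use (2). In both cases we obtain, for an absolute constant $C$,

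$$\Gamma=(CB)^{u+1}\Lambda(Q)^3.\tag{5}$$

### D. From One Host to the Cloud

At most $Q$ requests can be pairwise disjoint. Lemmas 4.1 and 4.2, together with (1), therefore give $1/3\le\operatorname{val}(\text{root})\le Q$ for every type that occurs in the input.

With probability $\Omega(1/\log^3Q)$, a host chooses a given such type and a target in $(\operatorname{val}(\text{root})/2,\operatorname{val}(\text{root})]$. Summing over types, its expected revenue is at least $1/\rho$ times the revenue of any $B$-feasible collection in its input, where $\rho=O(\Gamma\log^3Q)$.

Let $\mathcal F_i$ be the collection that the offline optimum places on host $i$. Condition on the coins of hosts $1,\dots,i-1$. This fixes the input of host $i$, and that input contains every member of $\mathcal F_i$ not accepted by an earlier host. Summed over $i$, the missing members have revenue at most $Z_{ON}$. Therefore

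$$\rho\,\mathbb E[Z_{ON}]\ge Z^*-\mathbb E[Z_{ON}].$$

The competitive ratio is thus at most $\rho+1$. With (4) and (5), we have proved the following.

*Theorem 4.5:* In the model of Section II, for any number of hosts and any location restrictions, the Periodic VM Allocator never exceeds a capacity. For an absolute constant $C$, its competitive ratio is at most

$$(CB)^{1+\ln Q/\ln\ln Q}\,\Lambda(Q)^3 .$$

If every period has at most $h$ prime factors, counted with multiplicity, then the ratio is also at most $CB\log^3Q\,\big(CB\log(2h)\log^2Q\big)^h$.

Some special cases are worth recording.

- If $B=O((\ln\ln Q)^\beta)$ for a fixed $\beta\ge0$, the ratio is at most $\Lambda(Q)^{3+\beta+o(1)}$.
- For constant $B$ and $h$, the ratio is $O(\log^{2h+3}Q)$. The algorithm needs to know neither $B$ nor $h$.
- Suppose there are several resources and $D$ VM classes with different prices, and that a host has room for between 1 and $B$ VMs of any one class. Each host can also choose a class uniformly at random. This multiplies the bounds by at most $D$.

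## V. Limits on the Allocation

We construct a random input on which every online algorithm does poorly. All windows have length one, and every host is eligible.

The building block is a knockout tournament among primes. In each of $k$ rounds, every surviving prime offers a new residue class. The offline allocator collects all $k$ classes of the winner, but the online algorithm does not know the winner. We nest these tournaments to depth $h$.

To make $h$ as large as $\ln Q/\ln\ln Q$, we must use small primes and hence reuse them. Reuse is dangerous, because requests from unrelated tournaments can become disjoint through a shared prime. We control this by distributing the primes according to a tree code.

### A. Assigning the Primes

Fix integers $k\ge2$, $b\ge1$, $H\ge1$ and $1/\epsilon\ge2$. Put

$$h=bH,\qquad M=2^{k-1},\qquad N=(Mk)^b\le4^{kb}.$$

The next lemma is the existence of Schulman's tree codes [17]. We include the usual random linear construction.

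*Lemma 5.1:* The words over $[N]$ of length less than $H$ can be given labels from a set of size $Y\le2(8N)^{1/\epsilon}$ so that the following holds. If two words of length $j$ have a longest common prefix of length $j_0$, then their prefixes of length $i$ have equal labels for at most $\epsilon(j-j_0)$ values $i\in(j_0,j]$. If $H=1$, we may take $Y=1$.

*Proof:* The case $H=1$ is trivial. Otherwise, take a prime $Y\in((8N)^{1/\epsilon},2(8N)^{1/\epsilon}]$ and independent uniform $R_0,R_1,\ldots\in\mathbb F_Y$. Label the word $e_1\dots e_i$ by $\sum_{t\le i}R_{i-t}e_t$.

Let $\delta_1,\dots,\delta_m$ be the differences of two words after their common prefix, so that $\delta_1\ne0$ in $\mathbb F_Y$. The $i$th label difference is $R_{i-1}\delta_1$ plus a function of $R_0,\dots,R_{i-2}$. The $m$ label differences are therefore independent and uniform. More than $\epsilon m$ of them vanish with probability at most $2^mY^{-\epsilon m}$.

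There are at most $(2N)^m$ difference sequences of length $m$, and $\sum_{m\ge1}(4N/Y^\epsilon)^m<1$. Hence some choice works. ∎

A *position* is a sequence $((x_1,r_1),\dots,(x_j,r_j))$ with $0\le j\le h$, where $x_i\in[M]$ is a *candidate* and $r_i\in[k]$ is a *round*. A position of length $h$ is a *leaf*.

Group the $h$ levels into $H$ consecutive *stages* of $b$ levels each. The *entry* of a position to stage $i$ is its prefix of length $(i-1)b$. We view the entry as a word of length $i-1$ over $[N]$. Its label from Lemma 5.1 is the position's *label in stage $i$*.

Let $X$ be a real number such that

$$X\ge\max\{4,k\},\qquad(2X)^h\le Q,\qquad hYN\le\frac{X}{4\ln2X}.\tag{6}$$

By the standard Chebyshev-type bound, $(X,2X]$ contains at least $X/(4\ln2X)$ primes.

Consider a position $\tau$ of length $j-1<h$ and a candidate $x$, and let level $j$ lie in stage $i$. Form the triple consisting of

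- the level $j$,
- the label of $\tau$ in stage $i$, and
- the part of $\tau$ after its entry to stage $i$, followed by $x$.

There are at most $hYN$ triples. Give each triple its own prime in $(X,2X]$, and let $p(\tau,x)$ be the prime of this triple.

The request of a leaf with prefixes $\tau_0,\dots,\tau_{h-1}$ needs the slots $t$ that satisfy

$$t\equiv r_j\pmod{p(\tau_{j-1},x_j)}\qquad(j=1,\dots,h).$$

This is one residue class. Its period is a product of $h$ distinct primes and lies between $X^h$ and $(2X)^h\le Q$.

### B. The Request Sequence

The input is generated by running the procedure of Figure 2 on the empty position.

---

**Play($\tau$)**

- If $\tau$ is a leaf, issue $nB$ copies of its request.
- Otherwise, make all $M$ candidates alive. For $r=1,\dots,k$:
  1. For each living candidate $x$ in turn, run Play($\tau$ followed by $(x,r)$).
  2. If $r<k$, eliminate a uniformly random half of the living candidates, using fresh coins.

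Fig. 2. Description of the request sequence

---

At every position that is played, one candidate lives through all $k$ rounds. Following only these winners gives $k^h$ leaves. Two such leaves, at the first level where they differ, prescribe different residues modulo the same prime. Their requests are therefore disjoint. Each host can take $B$ copies of each of them, so

$$Z^*\ge nB\,k^h(2X)^{-h}.\tag{7}$$

Call an issued leaf *final* if, at every level $j$, round $r_j$ is the last round in which $x_j$ is alive at $\tau_{j-1}$.

When a leaf is issued, none of the eliminations that end its $h$ current rounds has been drawn. Each removes the relevant candidate with probability $1/2$, independently, and a round $r_j=k$ is automatically last. So, conditional on the entire past and on the algorithm's coins, the leaf is final with probability at least $2^{-h}$. Summing over requests, we get for every host

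$$\mathbb E[\text{requests placed on it}]\le2^h\,\mathbb E[\text{final requests placed on it}].\tag{8}$$

### C. Few Final Requests Fit on a Host

Two leaves are *consistent* in a stage if, at each level of that stage, they use different primes or have the same round. Each of the following is sufficient for two final leaves to be consistent in a stage.

(α) They have different labels in the stage. Their primes are then different.

(β) They have the same entry to the stage. Equal primes then mean the same position and the same candidate, and both rounds equal that candidate's last round.

(γ) They have the same $b$ rounds in the stage.

Different levels use different primes. By the Chinese remainder theorem, leaves that are pairwise consistent in every stage share a slot.

*Lemma 5.2:* For every outcome of Figure 2 and every integer $B'\ge1$, a $B'$-feasible collection $\mathcal F$ of final requests satisfies

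$$|\mathcal F|\le B'\,\kappa(B',H)^H\,k^{\epsilon h}.$$

If $H=1$, then $|\mathcal F|\le B'$.

*Proof:* For $H=1$, use (β). In general, write $\kappa=\kappa(B',H)$ and assume that $\mathcal F$ is nonempty.

We maintain a subcollection $\mathcal G$, a set $D$ of *settled* stages and a set $E\subseteq D$ of *expensive* stages. Initially $\mathcal G=\mathcal F$ and $D=E=\emptyset$. There are three invariants.

1. In each stage of $D$, the members of $\mathcal G$ have the same label and are pairwise consistent.
2. $|E\cap[i]|\le\epsilon i$ for every $i\le H$.
3. $|\mathcal G|\ge|\mathcal F|\,\kappa^{-|D|}k^{-b|E|}$.

Suppose $D\ne[H]$. Associate with each member of $\mathcal G$ its set of pairs (stage, label) over the unsettled stages. If $B'+1$ of these sets were pairwise disjoint, then by (α) and invariant 1 the corresponding requests would share a slot.

Lemma 2.3 therefore gives a nonempty set $U$ of pairs that is common to at least a $\kappa^{-|U|}$ fraction of $\mathcal G$. Keep only those members. Then settle the stages $j$ that occur in $U$, one at a time, as follows.

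If all remaining members have the same entry to stage $j$, they are consistent there by (β). Add $j$ to $D$.

Otherwise, choose two members with different entries to stage $j$. Let $i_0<j$ be the last stage to which they have the same entry. They have equal labels in every stage of $E'=E\cup\{j\}$. Lemma 5.1, applied to their entries to stage $i$, gives

$$|E'\cap(i_0,i]|\le\epsilon(i-i_0)\qquad\text{for all }i>i_0 .$$

Since $E'$ and $E$ agree on $[i_0]$, the set $E'$ also satisfies invariant 2. Keep only the members with the most common vector of rounds in stage $j$. This loses a factor of at most $k^b$ and makes them consistent there by (γ). Add $j$ to both $D$ and $E$.

All three invariants hold again once the stages of $U$ have been settled. When $D=[H]$, the members of $\mathcal G$ share a slot, so $|\mathcal G|\le B'$. Invariant 2 gives $b|E|\le\epsilon h$, and invariant 3 completes the proof. ∎

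Now take a $[c_1,c_2]$-competitive algorithm and put $B'=\lfloor c_2B\rfloor$. Each request earns at most $X^{-h}$, so (8) and Lemma 5.2 give

$$\mathbb E[Z_{ON}]\le n\,2^hB'\kappa(B',H)^Hk^{\epsilon h}X^{-h}.$$

Comparing with (7), we find that whenever (6) holds,

$$\frac{c_2}{c_1}\ge\left(\frac{k^{1-\epsilon}}4\right)^h\kappa(B',H)^{-H},\qquad\text{and}\qquad\frac{c_2}{c_1}\ge\left(\frac k4\right)^h\ \text{ if }H=1.\tag{9}$$

### D. Choosing the Parameters

**Small hosts.** Suppose $B'=O((\ln\ln Q)^\beta)$ for a fixed $\beta\ge0$. Fix an integer $b\ge4$ and set

$$\epsilon=\frac1b,\qquad k=\left\lfloor\frac{\ln\ln Q}{b^4}\right\rfloor,\qquad X=(\ln Q)^{1+1/b},\qquad H=\left\lfloor\frac{\ln Q}{b\ln2X}\right\rfloor .$$

For large $Q$ we have $\ln(YN)\le3kb^2$, and so $hYN\le(\ln Q)^{1+3/b^2}$. Since $3/b^2<1/b$, condition (6) holds. Moreover,

$$h\sim\frac b{b+1}\cdot\frac{\ln Q}{\ln\ln Q},\qquad\ln k\sim\ln\ln\ln Q,\qquad\ln\kappa(B',H)\le(\beta+1+o(1))\ln\ln\ln Q .$$

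Inequality (9) gives

$$\ln\frac{c_2}{c_1}\ge\left(1-\frac{\beta+2}b-o(1)\right)\frac b{b+1}\,\ln\Lambda(Q).$$

The constant $b$ can be arbitrarily large, so $c_2/c_1\ge\Lambda(Q)^{1-o(1)}$.

**Any capacity, $h$ prime factors.** Suppose $32h^2\le\ln Q$. Set

$$H=1,\qquad b=h,\qquad k=\left\lfloor\frac{\ln Q}{4h^2}\right\rfloor,\qquad 2X=Q^{1/h}.$$

Then $Y=1$, $N\le(2X)^{0.35}$, $k\le\ln2X$ and $\ln2X\ge32h$. These imply (6). Since $k\ge\ln Q/(8h^2)$, inequality (9) gives

$$\frac{c_2}{c_1}\ge\left(\frac{\ln Q}{32h^2}\right)^h .$$

For $h=\lfloor\sqrt{\ln Q}/8\rfloor$, this is at least $2^h$.

**Intermediate capacities.** Let $W=B'\ln Q$. Set $k=256$, $\epsilon=1/2$ and $b=\lceil\log\kappa(B',\lceil\ln Q\rceil)\rceil=O(\ln W)$. Then $YN=W^{O(1)}$. Take $X=W^C$ for a large absolute constant $C$, and let $H=\lfloor\ln Q/(b\ln2X)\rfloor$.

If $H\ge1$, then $h\le\ln Q$, condition (6) holds, and $\kappa(B',H)^H\le2^h$. Inequality (9) gives $c_2/c_1\ge2^h$, where $h=\Omega(\ln Q/\ln W)$. If $H=0$, then $\ln Q/\ln W=O(\sqrt{\ln Q})$, so the previous choice already gives a bound of this order.

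We collect the three cases in a theorem.

*Theorem 5.3:* Consider any randomized $[c_1,c_2]$-competitive algorithm for any number of hosts, and let $B'=\lfloor c_2B\rfloor$. The following hold even when all windows have length one and all hosts are eligible.

(a) If $B'\le(\ln\ln Q)^{O(1)}$, then $c_2/c_1\ge\Lambda(Q)^{1-o(1)}$.

(b) For every $B'$,

$$\ln\frac{c_2}{c_1}=\Omega\left(\max\left\{\sqrt{\ln Q},\ \frac{\ln Q}{\ln(B'\ln Q)}\right\}\right).$$

(c) For every $B'$ and every $h\ge1$ with $32h^2\le\ln Q$, we have $c_2/c_1\ge(\ln Q/(32h^2))^h$, even if each period is a product of $h$ primes.

Theorems 4.5 and 5.3 together give the main result.

*Theorem 5.4:* Fix $\beta\ge0$ and let $B=O((\ln\ln Q)^\beta)$. In the model of Section II, for any number of hosts, the optimal randomized competitive ratio $\rho^*$ satisfies

$$\Lambda(Q)^{1-o(1)}\le\rho^*\le\Lambda(Q)^{3+\beta+o(1)}.$$

In particular, $\rho^*=Q^{\Theta(\ln\ln\ln Q/\ln\ln Q)}$.

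Two further consequences follow.

- Capacity polylogarithmic in $Q$ still leaves a ratio of at least $Q^{\Omega(1/\ln\ln Q)}$, by part (b).
- By the Hardy–Ramanujan theorem, all but $o(Q)$ of the periods up to $Q$ have at most $2\ln\ln Q$ prime factors. If only these periods are offered and $B$ is constant, Theorem 4.5 and part (c) show that the optimal ratio falls to $\exp(\Theta((\ln\ln Q)^2))$.

## VI. Related Work

The allocator of Hao et al. [13] belongs to the exponential pricing approach of Awerbuch, Azar and Plotkin [3] and Buchbinder and Naor [7]. Lipton and Tomkins [15] studied randomized admission of intervals. Ekbatani et al. [10] obtained asymptotically optimal logarithmic ratios for interval jobs on large servers. When the pricing bounds are applied to periodic requests slot by slot, they depend on the logarithm of the hyperperiod.

Work on strictly periodic scheduling is mostly offline, lets the scheduler choose the offsets, and obtains its strongest positive results for harmonic periods [9], [12]. Online admission of periodic flows and the collisions of coprime periods have been studied in time-triggered Ethernet [18], [19]. We know of no earlier $Q^{o(1)}$ competitive ratio, and no earlier superpolylogarithmic lower bound, for the problem studied here.

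Several of our ingredients are borrowed. The selection rule at a single node and the single knockout tournament follow the "picking a winner" problem of Awerbuch, Azar, Fiat and Leighton [1]. Choosing a type at random is the usual classify-and-select method, and the passage from one host to many follows [2]. Bartal, Fiat and Leonardi [4] amplified online lower bounds by recursion, and our case $H=1$ is a construction of that kind. Tree codes are due to Schulman [17].

Repeatedly extracting a popular common divisor is the method used to bound families of disjoint progressions with distinct moduli [11], [8], [6]. The use of the Park–Pham theorem for this extraction appears in Ho's work on that problem [14]. These are offline counting results.

What we add is an online algorithm that composes the choices along the divisor tree, losing only $O(\log^2d)$ for a step with multiplier $d$. We also add the weighted analysis for windows and shared hosts, and the use of tree codes to reuse primes in the lower bound.

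## VII. Conclusion

For single-VM periodic reservations on hosts of bounded capacity, the optimal randomized competitive ratio is $Q^{\Theta(\ln\ln\ln Q/\ln\ln Q)}$. This is smaller than every power of the largest period and much larger than the logarithmic ratios known for intervals. The loss is governed by the number of prime factors of the periods, which a provider can control through the schedules it offers.

Our results are asymptotic, and we have not evaluated the algorithm experimentally. Two questions remain open. The first is the constant in the exponent, which lies between 1 and 3 for constant $B$. The second is whether a ratio of $Q^{o(1)}$ is possible for arbitrarily large $B$, where Theorem 5.3 rules out a polylogarithmic one.

## References

[1] B. Awerbuch, Y. Azar, A. Fiat, T. Leighton, "Making Commitments in the Face of Uncertainty: How to Pick a Winner Almost Every Time", STOC, 1996.

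[2] B. Awerbuch, Y. Azar, A. Fiat, S. Leonardi, A. Rosén, "On-Line Competitive Algorithms for Call Admission in Optical Networks", Algorithmica 31, 2001.

[3] B. Awerbuch, Y. Azar, S. Plotkin, "Throughput-Competitive On-Line Routing", FOCS, 1993.

[4] Y. Bartal, A. Fiat, S. Leonardi, "Lower Bounds for On-line Graph Problems with Application to On-line Circuit and Optical Routing", SIAM J. Computing 36, 2006.

[5] T. Bell, S. Chueluecha, L. Warnke, "Note on Sunflowers", Discrete Mathematics 344, 2021.

[6] R. de la Bretèche, K. Ford, J. Vandehey, "On Non-Intersecting Arithmetic Progressions", Acta Arithmetica 157, 2013.

[7] N. Buchbinder, J. Naor, "Online Primal-Dual Algorithms for Covering and Packing", Mathematics of Operations Research 34, 2009.

[8] E. Croot, "On Non-Intersecting Arithmetic Progressions", Acta Arithmetica 110, 2003.

[9] F. Eisenbrand, N. Hähnle, M. Niemeier, M. Skutella, J. Verschae, A. Wiese, "Scheduling Periodic Tasks in a Hard Real-Time Environment", ICALP, 2010.

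[10] F. Ekbatani, Y. Feng, I. Kash, R. Niazadeh, "Online Job Assignment", arXiv:2506.06893, 2025.

[11] P. Erdős, E. Szemerédi, "On a Problem of P. Erdős and S. Stein", Acta Arithmetica 15, 1968.

[12] C. Hanen, Z. Hanzálek, "Periodic Scheduling and Packing Problems", arXiv:2011.01898, 2020.

[13] F. Hao, M. Kodialam, T. V. Lakshman, S. Mukherjee, "Online Allocation of Virtual Machines in a Distributed Cloud", INFOCOM, 2014.

[14] B. S. Ho, "Non-Intersecting Arithmetic Progressions via Spread Cores", manuscript, 2026. Cited from memory, for attribution only.

[15] R. Lipton, A. Tomkins, "Online Interval Scheduling", SODA, 1994.

[16] J. Park, H. T. Pham, "A Proof of the Kahn–Kalai Conjecture", J. American Mathematical Society 37, 2024.

[17] L. J. Schulman, "Coding for Interactive Communication", IEEE Transactions on Information Theory 42, 1996.

[18] "Enhancing Throughput for TTEthernet via Co-optimizing Routing and Scheduling: An Online Time-Varying Graph-based Method", arXiv:2401.06579, 2024.

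[19] "The Throughput Gain of Hypercycle-level Resource Reservation for Time-Triggered Ethernet", arXiv:2506.11745, 2025.
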